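# CorgiPyramid: Subtracting Blocks Instead Of Shuffling Them For Storage-Aware SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data kept in the cloud is read one block at a time. Homogeneous blocks inflate the variance of stochastic gradients by a factor $h$, which can be as large as the block size $b$. Corgi² [1] divides this factor by about $n$ with each offline pass through an $n$-block buffer, so it needs about $\log_n h$ passes to remove it. We ask what an offline pass can buy if training may also *subtract* one block's gradient from another's.

We give an unbiased gradient oracle with inflation at most $9$, whatever $h$ is, after only $1+(\log_n b)/n$ passes. We then find the optimal asymptotic trade-off for data-oblivious layouts. As the number of passes drops through $\log_n h,\ \log_n\log h,\ \log_n\log\log h,\dots$, the best inflation climbs through the odd squares $1,9,25,\dots$. For a constant buffer and any fixed number of at least three passes, it is $(4+o(1))(\log^*h)^2$. The lower bound covers duplicated examples, adaptive reads and nonlinear estimators.

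## 1 Introduction

Stochastic Gradient Descent (SGD) is usually analyzed with independently sampled examples, while storage systems charge for whole blocks. If a block holds frames of a single video, its $b$ gradients may say little more than one of them does. The analysis of CorgiPile [2] measures this loss by a parameter $h=h_D\le b$, which multiplies the leading term of its convergence bound.

Livne, Kaplun, Malach and Shalev-Shwartz [1] reduce the loss by preparing the data offline. Their algorithm, Corgi², loads $n$ blocks at a time, mixes them and writes them back. One pass replaces $h$ by at most $1+h/n$, and they point out that the pass can be repeated. Training then treats the new blocks as interchangeable.

This discards useful information. Two blocks written from the same buffer come from the same $n$ videos. Each is a poor sample of the dataset, but they err in the same direction, and the error cancels in their difference. So we ask: *for a given offline budget, how accurate can an unbiased gradient be, if the online stage may combine the blocks it reads in any way?*

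**Our Contributions.**

1. Section 2 introduces CorgiPyramid. It keeps one reference block per buffer and continues to mix only the references. Training corrects a well-mixed block by differences between blocks and their references.
2. Theorem 1 bounds its cost and variance, and Theorem 4 gives the resulting SGD rate. Slightly more than one pass removes $h$ from both bounds when $n\gg\log_n b$.
3. Theorems 2 and 3 show that the construction is asymptotically optimal, including the constants $9,25,49,\dots$. Proposition 1 shows that the negative weights are necessary.

**Related Work.** The closest works are [1, 2]. Constant inflation was previously available from about $\log_n h$ repetitions of the offline stage of [1], or from an external-memory random permutation, which takes order $\log_n N$ passes over $N$ blocks [3]. Estimation from the blocks of a *given* layout is studied in [4, 5], and block-level variance also appears in recent reshuffling bounds [6]. Variance-reduced optimizers can exploit clusters or blocks by maintaining gradient information during training [7, 8]. Our layout stores only examples, so it serves every model and every iterate.

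The tools we use are classical. The estimator is a telescoping sum, as in multilevel Monte Carlo [9] and the difference estimators of survey sampling [10]. Lemma 3 adapts the entropy potential of Floyd [11] and Aggarwal and Vitter [12]. Averaging a sampling variance over a random population follows Godambe and Joshi [13], and Lemma 2 is a form of the sequential Cramér–Rao inequality [14]. To our knowledge, the layout, the hard direction in the lower bound and the resulting trade-off are new.

## 2 Setting and Algorithm

The objective is $F(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x)$. Initially the $m=Nb$ examples lie in $N$ *source blocks* of size $b$, and $B(i)$ is the source block of example $i$. For a set $C$ of examples, $\nabla f_C$ is their average gradient.

A *scheme* has two stages.

- **Offline.** The scheme has a buffer for $nb$ examples. A read copies any of the examples in one stored block into the buffer. A write stores at most $b$ buffered examples as a new block. Discarding examples and deleting blocks are free. All choices may depend on a random seed $\omega$, but not on the losses. The scheme uses *$p$ passes* if it makes at most $2pN$ reads and writes in total. Afterwards the buffer is cleared.
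- **Online.** Given $\mathbf x$ and $\omega$, an oracle reads at most $Q$ stored blocks, possibly adaptively and with fresh coins. It returns $G(\mathbf x)$, any measurable function of what it has seen. It retains nothing between calls.

In our constructions $N,b,n\ge2$ are powers of two. Arrange the examples in an $N\times b$ array. The rows are the source blocks in uniformly random order, and each row is in an independent uniformly random order. Choosing these orders costs no queries.

For a power of two $K\le\min(N,b)$, cut the array along a regular grid into rectangles with $K$ rows and $b/K$ columns. We call these *$K$-tiles*. Each fills one block, and the $1$-tiles are the source blocks. The *reference* $\operatorname{ref}(C)$ of a $K$-tile $C$ is the leftmost $K$-tile in the same rows.

Let $R_K$ be the first $b/K$ columns. This region is the disjoint union of the $N/K$ reference $K$-tiles. For every $K'\ge K$, it is also a disjoint union of $N/K$ many $K'$-tiles.

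```
 source blocks       level 1 (K=2)      level 2 (K=4)
  1  1  1  1          5  5  6  6          9 10  .  .
  2  2  2  2          5  5  6  6          9 10  .  .
  3  3  3  3          7  7  8  8          9 10  .  .
  4  4  4  4          7  7  8  8          9 10  .  .
```

*Figure 1: A pyramid with $N=b=4$. Entries show the block holding each example. Blocks 5 and 7 are references. One possible estimate is (block 8) − (block 7) + (block 10).*

> **Algorithm 1: OfflinePyramid**
>
> **Input:** powers of two $1=K_0<K_1<\dots<K_d\le\min(N,b)$.
>
> For $j=1,\dots,d$:
> 1. Set $K=K_{j-1}$, and start from the stored $K$-tiles of $R_{K_{j-1}}$.
> 2. While $K<K_j$: set $\nu=\min(n,K_j/K)$; read the current tiles in consecutive vertical stacks of $\nu$; write each stack as $\nu$ many $K\nu$-tiles; set $K\leftarrow K\nu$.
> 3. Call the resulting $K_j$-tiles *level $j$*.
>
> Keep levels $1,\dots,d$. Source blocks and intermediate tiles are deleted once read.

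> **Algorithm 2: The CorgiPyramid oracle**
>
> Independently draw a uniform tile $C_j$ from each level $j$, and return
> $$G(\mathbf x)=\nabla f_{C_d}(\mathbf x)+\sum_{j=1}^{d-1}\Big(\nabla f_{C_j}(\mathbf x)-\nabla f_{\operatorname{ref}(C_j)}(\mathbf x)\Big).$$

The oracle reads at most $Q=2d-1$ blocks. When $d=1$ and $K_1=n$, Algorithm 1 is a Corgi² pass without replacement in which every source block is dealt out evenly.

## 3 Theory

### 3.1 Notations and Assumptions

At a point $\mathbf x$, define the between-block and within-block variances
$$\sigma_B^2=\frac1N\sum_{B}\|\nabla f_B-\nabla F\|^2,\qquad \sigma_W^2=\frac1m\sum_i\|\nabla f_i-\nabla f_{B(i)}\|^2,$$
where $B$ ranges over source blocks. Their sum is the variance of a single example. Fix $1<h\le b$. Following [1, 2], we assume that for all $\mathbf x$,
$$\sigma_B^2+\sigma_W^2\le\sigma^2,\qquad \sigma_B^2\le h\sigma^2/b.\tag{1}$$

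A scheme has *inflation* $H$ and *bias* $\gamma$ if, for every $\sigma$, every dataset satisfying (1) and every $\mathbf x$,
$$\mathbb E\|G(\mathbf x)-\nabla F(\mathbf x)\|^2\le H\frac{\sigma^2}{Qb},\qquad \mathbb E\big\|\mathbb E[G(\mathbf x)\mid\omega]-\nabla F(\mathbf x)\big\|^2\le\gamma^2\frac{\sigma^2}{m}.\tag{2}$$
Thus $H=1$ matches $Qb$ independent examples, and every block read is charged for. The scheme is *unbiased* if $\gamma=0$. We condition on $\omega$ because training reuses one layout, so an error built into it never averages out.

Logarithms are in base two unless indicated. We write $\log^{(d)}$ for the $d$-fold logarithm and $\log^*h$ for the least $d$ with $\log^{(d)}h\le1$. The least power of two that is at least $y$ is $\langle y\rangle$, and $u\ll v$ means $u/v\to0$. Full proofs are in Appendix B.

### 3.2 Main Result

**Theorem 1.** *CorgiPyramid is unbiased, stores $N\sum_{j=1}^d1/K_{j-1}$ blocks, and uses*
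$$p=\sum_{j=1}^d\frac{\lceil\log_n(K_j/K_{j-1})\rceil}{K_{j-1}}\tag{3}$$
*passes. With $Q=2d-1$, at every $\mathbf x$,*
$$\mathbb E\|G-\nabla F\|^2\le Q\,\frac{\sigma_W^2}{b}+\frac{N-K_d}{N-1}\cdot\frac{\sigma_B^2}{K_d}.\tag{4}$$
*Its inflation is at most $Q^2+Qh/K_d$, and at most $Q^2$ if $K_d=\min(N,b)$.*

The denominators in (3) explain the saving: the long part of the mixing is done on a small fraction of the data.

**Corollary 1.** *There are unbiased schemes with*

1. *inflation at most $9$, using $1+(\log_nb)/n$ passes and at most $(1+1/n)N$ stored blocks;*
2. *inflation at most $4(\log^*h)^2$, using $1+4/n$ passes and at most $(1+2/n)N$ stored blocks.*

Our main theorem says that these constants are forced. Let $H^\star$ be the infimum of the inflation over all unbiased $p$-pass schemes with $Q\le N/h$. Some limit on $Q$ is needed, since reading the entire dataset gives zero variance.

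**Theorem 2.** *Let $h\to\infty$, with $N,b,n$ powers of two, $b\ge h$ and $N\ge h^2$. Fix an integer $d\ge1$.*

*(a) If $p\ge2$ and $\log^{(d+1)}h\ll p\log n\ll\log^{(d)}h$, then*
$$H^\star\to(2d+1)^2.$$

*(b) If $n,p\to\infty$ and $p\log n/\log^{(d)}h\to\alpha\in(0,1]$, then*
$$H^\star\to(2d+1-2\alpha)^2.$$

*(c) If $n$ and $p\ge1+4/n$ are fixed, then*
$$H^\star=(4+o(1))(\log^*h)^2.$$

For example, in regime (b), half of the $\log_n h$ passes needed for inflation $1$ give optimal inflation $4$. Repeating Corgi² that many times leaves about $\sqrt h$. Part (a) says that the optimum stays at $9$ over the whole range $\log\log h\ll p\log n\ll\log h$.

All three lower bounds come from one finite inequality, which also allows bias.

**Theorem 3.** *Let $p\ge1$, let $d\ge1$ be an integer, and let $0<\varepsilon\le1/5$. Put*
$$P=p\log(8n),\qquad \delta=\frac{\varepsilon^2}{4d^2},\qquad t_1=\delta h,\qquad t_{j+1}=\frac{\delta}{P}\log t_j.$$
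*Suppose $t_1,\dots,t_d>1$, and let $\rho=P/\log t_d$. Every $p$-pass scheme with $Q\le N/h$, inflation $H$ and bias $\gamma$ satisfies*
$$(1+3\varepsilon)\sqrt H+2\sqrt\varepsilon\ \ge\ (1-2\varepsilon)(2d+1)-2\rho-3d\gamma\sqrt\rho .$$
*This holds even if (2) is required only for the losses $f_i(x)=x^2/2+g_ix$ on $\mathbb R$.*

**Theorem 3 Proof Sketch.** Let $b/k_i$ be the size of the smallest stored fragment of $B(i)$ that contains $i$. The offline budget bounds the average of $\log k_i$ by $P$.

Suppose the oracle sees $b/k$ examples of a typical source block. All of them have $k_i\ge k$, and by Markov's inequality most have $k_i\le2^{O(kP)}$. So most of them fall into two adjacent intervals of the scale $t_1>t_2>\dots>t_d$.

Now perturb the gradients in proportion to $1,3,\dots,2d+1$, according to the interval containing $k_i$. Each source block also has an unknown common offset. This offset hides the shared part of the perturbation, leaving a visible signal of about $\pm1$ per example. Yet the true mean moves by about $2d+1-2\rho$. An unbiased oracle must amplify what it sees by that factor, and it amplifies the noise equally.

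The first step of this argument also shows why subtraction is needed.

**Proposition 1.** *Suppose an unbiased $p$-pass scheme returns $\sum_iw_i\nabla f_i$, where $w_i\ge0$ and the reads and weights do not depend on the losses. Then $H\ge h\big((8n)^{-p}-Q/N\big)$.*

For fixed $n$ and $p\ge3$, and $Q\ll N$, negative weights therefore reduce the inflation from order $h$ to order $(\log^*h)^2$.

#### 3.2.1 Convergence Rate Analysis

The iterates of SGD depend on $\omega$, so (4) cannot simply be applied at each iterate. We apply it only at the minimizer $\mathbf x^*$.

**Theorem 4.** *Assume (1), that $F$ is $\mu$-strongly convex, and that every $\nabla f_i$ is $L$-Lipschitz. Take a CorgiPyramid with inflation $H$, and run $\mathbf x_{t+1}=\mathbf x_t-\eta_tG(\mathbf x_t)$ for $0\le t<\mathcal T$, where*
$$\eta_t=\frac4{\mu(t+a)},\qquad a=\frac{16Q^2L^2}{\mu^2}.$$
*Let $\bar{\mathbf x}$ average $\mathbf x_0,\dots,\mathbf x_{\mathcal T-1}$ with weights proportional to $t+a-1$. Let $T=Qb\mathcal T$, which bounds the number of examples read. Then*
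$$\mathbb E[F(\bar{\mathbf x})-F(\mathbf x^*)]\le\frac{8H\sigma^2}{\mu T}+\frac{\mu(aQb)^2\|\mathbf x_0-\mathbf x^*\|^2}{4T^2}.$$

The leading term in [1] carries a factor of about $1+h/n$. With the first scheme of Corollary 1, neither term above depends on $h$.

### 3.3 Complexity Analysis

Table 1 uses the query count of [1], in which one block read or written costs one query. For the earlier methods, the last column refers to averaging the blocks drawn.

| Method | Offline queries | Inflation bound |
|---|---|---|
| CorgiPile [2] | $0$ | $h$ |
| Corgi² [1] | $2N$ | $1+h/n$ |
| Corgi² with $r$ offline rounds | $2rN$ | $2+h/n^r$ |
| Full external shuffle [3] | $O(N\lceil\log_nN\rceil)$ | $1$ |
| CorgiPyramid, two levels | $2N(1+(\log_nb)/n)$ | $9$ |
| CorgiPyramid, at most $\log^*h$ levels | $2N(1+4/n)$ | $4(\log^*h)^2$ |

*Table 1: Offline cost and variance per block read.*

### 3.4 Discussion

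1. **Unequal sampling.** With two levels and $K_2=b$, average $u$ differences and, separately, $v$ top-level tiles. The proof of Theorem 1 gives $Qb\,\mathbb E\|G-\nabla F\|^2\le(2u+v)(2\sigma_W^2/u+\sigma^2/v)$. As $u/v\to\sigma_W/\sigma$, this tends to $(\sigma+2\sigma_W)^2$. Very homogeneous blocks then cost almost nothing relative to independent samples.
2. **Accepting bias.** Using only the top level gives $\gamma^2\le K_{d-1}$, by Lemma 1. The with-replacement pass analyzed in [1] is also biased: resampling $N$ blocks shifts the stored mean gradient by at least $\sigma_B^2/N$ in mean square. Small bias does not help. The lower bound in Theorem 2(a) persists whenever $\gamma^2p\log n\ll\log^{(d)}h$, and the one in (c) persists for bounded $\gamma$.
3. **Scope.** The lower bounds concern layouts chosen without inspecting the losses, and oracles with no memory between calls. They do not bound optimizers that store gradients or exploit cancellation across a whole epoch.

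## 4 A Worked Example

We ran no training experiments; the following numbers come from the bounds. Take $b=2^{16}$, $n=16$, $N\gg b$ and $\sigma_B^2=\sigma_W^2=\sigma^2/2$, so that $h=32768$. The recursion of [1] gives inflation of about $2049$, $129$, $9.1$ and $1.6$ after one, two, three and four passes.

With $K_1=16$ and $K_2=b$, CorgiPyramid uses $1+3/16$ passes and $1/16$ extra storage. On this dataset, (4) gives inflation at most $6$. It therefore improves on the three-pass bound at less than half the offline cost. For a sufficiently long training run, paying for all four passes remains the better choice.

## Appendix A: Variance

**Lemma 1.** *Take $\ell\ge2$ vectors with sum zero and mean squared norm $s^2$, in uniformly random order. The average over $q$ fixed positions has mean zero and second moment*
$$\frac{\ell-q}{\ell-1}\cdot\frac{s^2}q.$$
*The difference between averages over two disjoint sets of $q$ positions has mean zero and second moment $\frac{\ell}{\ell-1}\cdot\frac{2s^2}{q}$.*

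*Proof.* Call the ordered vectors $y_c$. They are centered, $\mathbb E\|y_c\|^2=s^2$, and $\mathbb E[y_c^\top y_{c'}]=-s^2/(\ell-1)$ for $c\ne c'$. Hence
$$\mathbb E\Big\|\sum_ca_cy_c\Big\|^2=\frac{s^2}{\ell-1}\Big(\ell\sum_ca_c^2-\Big(\sum_ca_c\Big)^2\Big).$$
Substitute the two choices of coefficients. ∎

**Lemma 2.** *Let $g\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, with $\Sigma$ positive definite, and fix $\varphi\in\mathbb R^m$. Put*
$$S=\varphi^\top\Sigma^{-1}g,\qquad I(A)=\varphi_A^\top(\Sigma_{AA})^{-1}\varphi_A\quad\text{for }A\subseteq[m].$$
*A deterministic procedure reveals coordinates of $g$ adaptively, stops having seen a set $X$, and outputs a square-integrable $G$. Then $\mathbb E[GS]^2\le\mathbb E[G^2]\,\mathbb E[I(X)]$.*

*Proof.* Let $S_A=\varphi_A^\top(\Sigma_{AA})^{-1}g_A$. Both $S$ and $S_A$ have covariance $\varphi_A$ with $g_A$. So $S-S_A$ is independent of $g_A$, is centered, and has variance $I([m])-I(A)$.

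If a run sees exactly $A$, changing coordinates outside $A$ does not change the run. Thus $\mathbf 1_{X=A}$ and $G\mathbf 1_{X=A}$ are functions of $g_A$. Summing over $A$ gives
$$\mathbb E[G(S-S_X)]=\mathbb E[S_X(S-S_X)]=0,\qquad \mathbb E(S-S_X)^2=I([m])-\mathbb EI(X).$$
Since $\mathbb ES^2=I([m])$, we obtain $\mathbb ES_X^2=\mathbb EI(X)$. Apply Cauchy–Schwarz to $\mathbb E[GS]=\mathbb E[GS_X]$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Level $j$ has $N/K_{j-1}$ tiles. Building it takes $\lceil\log_n(K_j/K_{j-1})\rceil$ rounds, each of which reads and writes that many blocks. This proves the cost and storage claims.

Fix $\omega$. Level $j$ partitions $R_{K_{j-1}}$, and $\operatorname{ref}(C_j)$ is uniform among the reference tiles, which partition $R_{K_j}$. Therefore
$$\mathbb E[G\mid\omega]=\nabla f_{R_{K_{d-1}}}+\sum_{j<d}\big(\nabla f_{R_{K_{j-1}}}-\nabla f_{R_{K_j}}\big)=\nabla f_{R_1}=\nabla F .$$
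Write $D_j=\nabla f_{C_j}-\nabla f_{\operatorname{ref}(C_j)}$. Given $\omega$, the $d$ terms of $G$ are independent. A variance is at most the second moment about any fixed point, so
$$\mathbb E\|G-\nabla F\|^2\le\mathbb E\|\nabla f_{C_d}-\nabla F\|^2+\sum_{j<d}\mathbb E\|D_j\|^2 .$$

Consider $D_j$ and put $K=K_j$. With probability $K_{j-1}/K\ge1/b$, the tile is its own reference and $D_j=0$. Otherwise, condition on the tile's position and on the order of the rows. Then $D_j$ averages $K$ independent centered differences, one per row, each between two disjoint sets of $b/K$ entries. Each row is a uniformly distributed source block, so Lemma 1 gives
$$\mathbb E\|D_j\|^2\le\Big(1-\frac1b\Big)\cdot\frac1K\cdot\frac b{b-1}\cdot\frac{2\sigma_W^2}{b/K}=\frac{2\sigma_W^2}{b}.$$

Next, split $\nabla f_{C_d}-\nabla F$ into two parts. The first is the average of $\nabla f_B-\nabla F$ over the $K_d$ rows of the tile. The second is the average of the within-row sampling errors, which are independent and centered given the row order. Applying Lemma 1 to both parts,
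$$\mathbb E\|\nabla f_{C_d}-\nabla F\|^2\le\frac{N-K_d}{N-1}\cdot\frac{\sigma_B^2}{K_d}+\frac{\sigma_W^2}b .$$
This proves (4). Multiplying by $Qb$ and using (1) gives inflation $Q^2+Qh/K_d$. If $K_d=N$, the between-block term vanishes. If $K_d=b$, the product is at most $Q^2\sigma_W^2+Q\sigma_B^2\le Q^2\sigma^2$. ∎

### B.2 Proof of Corollary 1

For part 1, take $K_1=n$ and $K_2=\min(N,b)$, and use $\lceil\log_n(K_2/n)\rceil\le\log_nb$. If $\min(N,b)\le n$, use the single level $K_1=\min(N,b)$ instead.

For part 2, set
$$K_1=n,\qquad r_1=2,\qquad K_{j+1}=K_jn^{r_j},\qquad r_{j+1}=r_jn^{r_j}/2 .$$
The ratio $r_j/K_j$ starts at $2/n$ and halves at each step, so (3) is at most $1+4/n$. The storage is at most $(1+2/n)N$, because $K_j$ at least doubles.

Both $K_{j+1}$ and $r_{j+1}$ are at least $2^{r_j}$. Hence $K_j$ is at least a tower of $j$ twos. Stop at the first $d$ with $K_d\ge\min(N,\langle h\rangle)$, and lower $K_d$ to that value. Then $d\le\log^*h$, and Theorem 1 gives $H\le Q^2+Q\le4d^2$. ∎

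### B.3 What the offline stage can do

Fix $\omega$, and define
$$k_i=\max_{C\ni i}\frac{b}{|C\cap B(i)|}\ \ge1,$$
where $C$ ranges over the blocks stored at the end. Put $k_i=1$ if no such block contains $i$.

**Lemma 3.** *Every $p$-pass offline stage satisfies $\frac1m\sum_i\log k_i\le p\log(8n)$.*

*Proof.* We may regard deleted blocks as still present but never used. For each surviving example, choose a copy attaining $k_i$ and trace it back through the reads and writes to its source block. Call the copies on this path *live*. An example that does not survive stays live in its source block. At every time, each example has exactly one live location, which is a block or the buffer.

Let $a_{Z,B}$ count the examples of source block $B$ that are live in location $Z$, and define
$$\Phi=\sum_{Z,B}a_{Z,B}\log(b/a_{Z,B}).$$
Initially $\Phi=0$. At the end $\Phi\ge\sum_i\log k_i$, since $a_{C,B}\le|C\cap B|$.

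Suppose the live contents of a location are split into parts of sizes $y$ and $z$, containing $y_B$ and $z_B$ examples from $B$. Writing $\operatorname{Ent}$ for binary entropy and using its concavity, $\Phi$ increases by
$$\sum_B(y_B+z_B)\operatorname{Ent}\Big(\frac{y_B}{y_B+z_B}\Big)\le(y+z)\operatorname{Ent}\Big(\frac y{y+z}\Big)\le\min\Big\{y+z,\ y\log\frac{e(y+z)}y\Big\}.$$
Merging two locations reverses a split, so it cannot increase $\Phi$.

A read splits a block and merges one part into the buffer. It adds at most $b\le b\log e$. A write of $y\le b$ live examples splits the buffer. It adds at most
$$y\log(enb/y)\le y\log n+b\log e .$$

Each time a live example is written, it was first brought into the buffer by a read. So the total live volume written is at most $b$ times the number of reads, and also at most $b$ times the number of writes. One of these numbers is at most $pN$. Altogether,
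$$\Phi\le pm\log n+2pm\log e\le pm\log(8n).\qquad∎$$

We will also use the following fact. If $X$ is a union of stored blocks, then
$$i\in X\quad\Longrightarrow\quad k_i\ge b/|X\cap B(i)|.\tag{5}$$
Indeed, some stored block $C\subseteq X$ contains $i$.

### B.4 Proof of Theorem 3

The hypotheses give $P\ge1$, $t_1>\dots>t_d>1$ and $1/h<\delta\le\varepsilon/20$.

**Step 1: the random dataset.** Let $\tau=\varepsilon h/b\le\varepsilon$. Independently of the scheme, draw
$$g_i=\xi_i+\sqrt\tau\,\zeta_{B(i)},$$
where all $\xi_i$ and $\zeta_B$ are independent standard normals. Use $f_i(x)=x^2/2+g_ix$ and query $x=0$. The target is $\bar g=\frac1m\sum_ig_i$.

Writing $\bar g_B$ for a block mean, each realization satisfies (1) with
$$\sigma^2(g)=\frac1m\sum_ig_i^2+\frac bh\cdot\frac1N\sum_B\bar g_B^2 .$$
Its expectation is $1+\tau+(1+\varepsilon h)/h\le1+3\varepsilon$. Let $\beta=\mathbb E[G\mid\omega,g]-\bar g$. Averaging (2) over $g$ gives
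$$Qb\,\mathbb E(G-\bar g)^2\le(1+3\varepsilon)H,\qquad \mathbb E\beta^2\le(1+3\varepsilon)\gamma^2/m.\tag{6}$$
Since $Q\le N/h$, we also have
$$Qb\,\mathbb E\bar g^2=Q(1+\varepsilon h)/N\le2\varepsilon.\tag{7}$$

The covariance of $s$ coordinates from one source block is $\mathrm{Id}+\tau\mathbf 1\mathbf 1^\top$, with inverse $\mathrm{Id}-\mathbf 1\mathbf 1^\top/(s+1/\tau)$. Different source blocks are independent. The quantity in Lemma 2 is therefore
$$I(A)=\sum_B\ \min_{c\in\mathbb R}\Big\{\sum_{i\in A\cap B}(\varphi_i-c)^2+\frac{c^2}\tau\Big\}.\tag{8}$$

**Step 2: the direction $\varphi$.** Fix $\omega$. Call a source block $B$ *good* if $\sum_{i\in B}\log k_i\le bP/\varepsilon$. By Lemma 3, at least a $1-\varepsilon$ fraction of the blocks are good. Set $\varphi_i=0$ outside good blocks, and inside them set
$$\varphi_i=1+2\,\#\{j\le d:\ k_i<t_j\}.$$
Lemma 3 also shows that at most a fraction $P/\log t_j$ of all examples have $k_i\ge t_j$. This fraction is $\rho$ for $j=d$, and it is $\delta/t_{j+1}\le\delta$ for $j<d$. Hence the mean of $\varphi$ satisfies
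$$\bar\varphi\ge(1-\varepsilon)(2d+1)-2\rho-2d\delta\ge(1-2\varepsilon)(2d+1)-2\rho.\tag{9}$$

**Step 3: the information in a read.** We claim that every union $X$ of stored blocks satisfies
$$I(X)\le(1+2\varepsilon)|X|.\tag{10}$$
Source blocks that are not good, or that miss $X$, contribute zero to (8). Take a good $B$ with $s=|X\cap B|>0$, and let
$$J=\#\{j\le d:\ b/s<t_j\}.$$
By (5), $\varphi_i\le2J+1$ on $X\cap B$. If $J=0$, then $\varphi_i=1$ there, and choosing $c=0$ bounds the contribution by $s$.

If $J\ge1$, choose $c=2J$. Examples with $\varphi_i=2J\pm1$ contribute at most $s$ in total. Any other example of $X\cap B$ has $\varphi_i\le2J-3$, which forces $J\ge2$ and $k_i\ge t_{J-1}$. Since $B$ is good, the number of such examples is at most
$$\frac{bP}{\varepsilon\log t_{J-1}}=\frac{b\delta}{\varepsilon t_J}\le\frac{s\delta}\varepsilon .$$
Each contributes at most $4d^2$, for a total of at most $\varepsilon s$. Finally, $b<st_1=s\delta h$ gives
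$$\frac{c^2}\tau\le\frac{4d^2b}{\varepsilon h}\le\varepsilon s .$$
Summing over $B$ proves (10).

**Step 4: the information in the whole dataset.** In (8) with $A=[m]$, choose $c=2d+1$ on good blocks and $c=0$ elsewhere. Then $\varphi_i\ne c$ only if $k_i\ge t_d$, which holds for at most $\rho m$ examples. Thus
$$I([m])\le4d^2\rho m+\frac{9d^2m}{\varepsilon h}\le5d^2\rho m,\tag{11}$$
where we used $\rho\ge1/t_1\ge20/(\varepsilon h)$.

**Step 5: conclusion.** Let $S=\varphi^\top\Sigma^{-1}g$, where $\Sigma$ is the covariance of $g$. Then $\mathbb E[\bar gS\mid\omega]=\bar\varphi$ and $\mathbb E[S^2\mid\omega]=I([m])$. By (6), (9), (11) and Cauchy–Schwarz,
$$\mathbb E[GS]=\mathbb E\bar\varphi+\mathbb E[\beta S]\ge(1-2\varepsilon)(2d+1)-2\rho-3d\gamma\sqrt\rho .$$

For an upper bound, condition on $\omega$ and the online coins, and apply Lemma 2. The oracle sees a union of stored blocks with at most $Qb$ examples, so (10) applies. Averaging, and then using the triangle inequality with (6) and (7), gives
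$$\mathbb E[GS]\le\sqrt{(1+2\varepsilon)Qb\,\mathbb EG^2}\le\sqrt{1+2\varepsilon}\Big(\sqrt{(1+3\varepsilon)H}+\sqrt{2\varepsilon}\Big)\le(1+3\varepsilon)\sqrt H+2\sqrt\varepsilon .$$
Comparing the two bounds proves the theorem. ∎

### B.5 Proof of Theorem 2

**Upper bounds.** For a fixed depth $D$, choose
$$K_D=\min(b,\langle h\log h\rangle),\qquad K_{j-1}=\langle\log K_j\cdot\log\log K_j\rangle\quad(j=D,\dots,2).$$
For large $h$ this sequence is increasing in $j$, with $K_D=o(N)$ and $\log K_1\sim\log^{(D)}h$. Each term of (3) with $j\ge2$ is at most $1/\log\log K_j=o(1)$. The number of passes is therefore at most
$$1+o(1)+(1+o(1))\frac{\log^{(D)}h}{\log n}.\tag{12}$$
By Theorem 1, the inflation is at most $(2D-1)^2+o(1)$. Taking $D=d+1$ proves the upper bound in (a).

For (b), fix a dyadic rational $\lambda\in(0,\alpha)$ with denominator $M$, a power of two. Divide the source blocks into $M$ equal parts. Build the depth-$d$ pyramid above on $\lambda M$ parts, and the depth-$(d+1)$ pyramid on the rest, all independently. By (12) and $p\to\infty$, this uses at most $(\lambda/\alpha+o(1))p\le p$ passes.

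Online, average the $M$ oracles. The result is unbiased and reads at most $Q=Mq$ blocks, where $q=2d+1-2\lambda$. We choose at random which parts get depth $d$, so each part's oracle reads $q$ blocks in expectation. The within-block variances of the parts average to $\sigma_W^2$, and their between-block variances average to at most $\sigma_B^2$. With $K=\min(b,\langle h\log h\rangle)$, (4) gives
$$Qb\,\mathbb E\|G-\nabla F\|^2\le q^2\sigma_W^2+\frac{qb\sigma_B^2}{K}\le\Big(q^2+\frac q{\log h}\Big)\sigma^2 .$$
The last inequality follows from the first bound in (1) if $K=b$, and from both bounds otherwise. Let $\lambda\uparrow\alpha$.

The upper bound in (c) is Corollary 1(2). In all three cases $Q\le h\le N/h$ for large $h$.

**Lower bounds in (a) and (b).** Fix $\varepsilon$. In both cases $1\le P=O(\log^{(d)}h)$. We have $\log t_1\sim\log h$ and
$$\log t_{j+1}=\log\log t_j-\log(P/\delta).$$
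Since $\log(P/\delta)=O(\log^{(d+1)}h)$, induction gives $\log t_j\sim\log^{(j)}h$ for every $j\le d$. So Theorem 3 applies for large $h$. In (a), $\rho\to0$. In (b), $\rho\to\alpha$, because $\log(8n)\sim\log n$. Let $h\to\infty$ and then $\varepsilon\to0$.

**Lower bound in (c).** Fix $\varepsilon$, and take $d=\lfloor(1-\varepsilon)\log^*h\rfloor$. Put $y_j=\log^{(j)}h$, with $y_0=h$, and $\Lambda=P/\delta=O((\log^*h)^2)$. Since $\log^*y_d\ge\varepsilon\log^*h$, we have $y_0\ge\dots\ge y_d\ge4\Lambda^2$ for large $h$.

We claim that $t_j\ge y_{j-1}/(2\Lambda)$ for $j\le d+1$. This holds for $j=1$. If it holds for some $j\le d$, then $t_j\ge\sqrt{y_{j-1}}$, and so $t_{j+1}=(\log t_j)/\Lambda\ge y_j/(2\Lambda)$.

Thus $t_1,\dots,t_{d+1}>1$ and $\rho=\delta/t_{d+1}\le\delta$. Theorem 3 yields
$$\liminf\frac{\sqrt{H^\star}}{\log^*h}\ge\frac{2(1-\varepsilon)(1-2\varepsilon)}{1+3\varepsilon}.$$
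Let $\varepsilon\to0$. ∎

The claims about bias in Section 3.4 follow from the same computations. The term $3d\gamma\sqrt\rho$ tends to zero under the condition stated for (a), and it is at most $3\varepsilon\gamma/2$ in (c).

### B.6 Proof of Proposition 1

Unbiasedness forces $\mathbb E[w_i\mid\omega]=1/m$. Let $W_B=\sum_{i\in B}w_i$, and let $X$ be the set of examples read, which contains the support of $w$. By (5), nonnegativity and Cauchy–Schwarz,
$$\sum_iw_ik_i^{-1/2}\le\sum_BW_B\sqrt{|X\cap B|/b}\le\Big(Q\sum_BW_B^2\Big)^{1/2}.$$
By Lemma 3 and Jensen's inequality, the left side has expectation at least $(8n)^{-p/2}$. Hence $Q\,\mathbb E\sum_BW_B^2\ge(8n)^{-p}$.

Take $f_i(x)=x^2/2+g_ix$, where $g_i$ is a uniform sign that is shared within each source block and independent across blocks. Condition (1) holds with $\sigma^2=b/h$. At $x=0$, the mean squared error averaged over the signs is $\mathbb E\sum_BW_B^2-1/N$. So (2) gives $H/h\ge(8n)^{-p}-Q/N$. ∎

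### B.7 Proof of Theorem 4

We use the weighted averaging argument of [15]. For any fixed draw of tiles, $G$ is a signed sum of $Q$ averages of $L$-Lipschitz maps. Hence
$$\|G(\mathbf x)\|^2\le2Q^2L^2\|\mathbf x-\mathbf x^*\|^2+2\|G(\mathbf x^*)\|^2 .$$
Since $\mathbf x^*$ does not depend on $\omega$, we have $V:=\mathbb E\|G(\mathbf x^*)\|^2\le H\sigma^2/(Qb)$.

Put $r_t=\mathbb E\|\mathbf x_t-\mathbf x^*\|^2$ and $e_t=\mathbb E[F(\mathbf x_t)-F(\mathbf x^*)]$. Given $\omega$ and $\mathbf x_t$, the oracle has mean $\nabla F(\mathbf x_t)$. Strong convexity then gives
$$r_{t+1}\le(1-\mu\eta_t+2\eta_t^2Q^2L^2)r_t-2\eta_te_t+2\eta_t^2V .$$
The choice of $a$ ensures $2\eta_t^2Q^2L^2\le\mu\eta_t/2$. Writing $s=t+a$ and multiplying by $s(s-1)$, we get
$$s(s-1)r_{t+1}\le(s-1)(s-2)r_t-\frac8\mu(s-1)e_t+\frac{32V}{\mu^2}.$$
Summing over $t$ yields
$$\sum_{t<\mathcal T}(t+a-1)e_t\le\frac{\mu a^2r_0}8+\frac{4V\mathcal T}\mu .$$
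The weights sum to at least $\mathcal T^2/2$. Divide by their sum, use the convexity of $F$, and substitute $\mathcal T=T/(Qb)$. ∎
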